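# Lower bounds for an extragradient method with repeated step sizes and a sharp threshold for acceleration in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient method of Kumar, Osward and Sangago uses each step size twice in succession. We show that its worst-case error on smooth convex minimization problems is not $o(1/N)$ for any predetermined positive step sizes and any viscosity weights in $[0,1)$. The order $1/N$ is attained. We then determine how abruptly the step size of gradient descent must be allowed to fall for acceleration to occur. For predetermined positive steps with $h_{t+1}\ge\psi(h_t)$, where $\psi$ is nondecreasing, unbounded and $0\le\psi(u)\le u/2$, we prove lower and upper bounds governed by the same integral. In particular, steps with $h_{t+1}\ge\kappa\ln h_t$ can achieve the worst-case rate $o(1/N)$ if and only if $\kappa\le1$. All worst cases are taken over Hilbert spaces of arbitrary dimension.

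## 1. Introduction

Projection methods for variational inequalities are usually studied with step sizes small enough to make every step stable. When the operator is a gradient, this restriction can cost a power of the number of iterations. It is therefore natural to ask whether a given method becomes faster once its step size conditions are removed.

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. The variational inequality for $A:C\to H$ asks for $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$. The mapping $A$ is $\alpha$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$.

In 1976, Korpelevich [7] proposed the extragradient iteration
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$
Kumar, Osward and Sangago [8] considered an $\alpha$-inverse strongly monotone $A$, a contraction $f$, an asymptotically nonexpansive $T$, and the scheme
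$$
\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nP_C(y_n-\lambda_nAy_n).
\end{cases}\tag{1.1}
$$
They state a strong convergence theorem whose conditions on the step sizes are
$$0<a\le\lambda_n\le b<2\alpha,\qquad \lambda_n-\lambda_{n+1}\to0.\tag{1.2}$$
The second projection in (1.1) starts from $y_n$, whereas Korpelevich's starts from $x_n$. Thus (1.1) performs the same forward step twice. We study the effect of this repetition.

For general inverse strongly monotone operators, a residual of order $1/N$ is already optimal, by Park and Ryu [10]. For gradients there is room for improvement. Let $\mathcal F$ be the class of convex functions $\varphi$, on arbitrary real Hilbert spaces, with $1$-Lipschitz gradient and $\min\varphi=\varphi(0)=0$. Then $A=\nabla\varphi$ is $1$-inverse strongly monotone. A *schedule* is a string $h=(h_1,\dots,h_N)$ of positive numbers, chosen independently of $\varphi$. For gradient descent
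$$x_{t+1}=x_t-h_t\nabla\varphi(x_t),\qquad 1\le t\le N,\tag{1.3}$$
put
$$E(h)=\sup\varphi(x_{N+1}),\qquad G(h)=\sup\|\nabla\varphi(x_{N+1})\|,$$
where the suprema are over $\varphi\in\mathcal F$ and $\|x_1\|\le1$.

The upper bound in the next theorem is due to Altschuler and Parrilo [1], and was extended to all $N$ in [4, 14]. The lower bound is due to Ye and Liu [13], following Ma and Chen [9] and Jung, Cho and Yun [6].

**Theorem 1.1** ([1, 4, 13, 14]). *Let $p=\log_2(1+\sqrt2)=1.27\ldots$. The infimum of $E(h)$ over schedules of length $N$ is $O(N^{-p})$ and is at least $N^{-p-o(1)}$.*

Recently, Jeong and Hong [5] removed the term $o(1)$. Zhang, Lee, Du and Chen [15] found one infinite sequence of steps with error $O(N^{-1.119})$ at every $N$.

In this paper, we show that (1.1) admits no such improvement, and we identify the reason. We prove the following.

1. Take $C=H$, $T=I$, $A=\nabla\varphi$ and $f$ constant in (1.1). For all $\lambda_n>0$ and $\alpha_n\in[0,1)$, the worst-case error is at least $c/N$ for infinitely many $N$. If $\alpha_n\equiv0$, this holds for every $N$ (Theorem 3.3).

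2. Let $\psi$ be nondecreasing and unbounded, with $0\le\psi(u)\le u/2$. Under the constraint $h_{t+1}\ge\psi(h_t)$, the optimal error of (1.3) is, up to constant factors, $N^{-1}e^{-\Theta(I_\psi(N))}$, where
$$I_\psi(N)=\int_1^N\frac{du}{u\,\psi(u)\,\psi(\psi(u))\cdots}$$
and factors below $1$ are omitted (Theorem 3.5). Upward jumps of the step size are unrestricted.

3. Under $h_{t+1}\ge\kappa\ln h_t$, the rate $o(1/N)$ is possible exactly when $\kappa\le1$ (Theorem 4.1).

The lower bounds build on the following earlier ideas. Hard functions fitted to selected long steps, their realization as Moreau envelopes, and the selection of steps by size come from [9]. Turning the gradient before a long step is used in [13]. The estimate [6, Lemma 2.3] could replace our Lemma 3.1 for the function values in Theorem 3.3(i). However, it loses a factor $4$ at each of several consecutive long steps, which is too much to locate the threshold $\kappa=1$. Lemma 3.1 retains the factor $h_t-2$ at each such step.

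The upper bounds use the primitive schedules of Zhang and Jiang [14]; see also Grimmer, Shu and Wang [4]. Those papers join two schedules by a single step. Lemma 3.4 permits the insertion of a whole string of long steps, subject to a bound on their product. The convergence theorem of [8] is not used.

## 2. Preliminaries

The *mass* $|h|$ of a string $h$ is the sum of its entries. Juxtaposition denotes concatenation. We write $\varepsilon(h)=\min\{E(h),G(h)\}$. For $\varphi\in\mathcal F$ and a point $x_t$, put
$$g_t=\nabla\varphi(x_t),\quad z_t=x_t-g_t,\quad F_t=\varphi(x_t)-\tfrac12\|g_t\|^2,\quad \ell_t(w)=F_t+\langle g_t,w-z_t\rangle.$$
We call $z_t$ the *shadow* of $x_t$.

**Lemma 2.1** (see [2]).

(i) *For $\varphi\in\mathcal F$ and any points $x_s,x_t$, we have $\ell_t(z_s)\le F_s$. In particular, $\ell_t(0)\le0$.*

(ii) *Let $p\ge0$ be a maximum of finitely many affine functions, with $p(0)=0$. Then $\varphi(x)=\min_z\{p(z)+\frac12\|x-z\|^2\}$ belongs to $\mathcal F$. If $g\in\partial p(x-g)$, then $\nabla\varphi(x)=g$ and $\varphi(x)=p(x-g)+\frac12\|g\|^2$.*

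(iii) *If $K$ is closed and convex and $0\in K$, then $\varphi(x)=\frac12\|x\|^2-\frac12\operatorname{dist}(x,K)^2$ belongs to $\mathcal F$, and $\nabla\varphi=P_K$.*

Part (i) is a rearrangement of the standard inequality
$$\varphi(x_s)\ge\varphi(x_t)+\langle g_t,x_s-x_t\rangle+\tfrac12\|g_s-g_t\|^2.$$

**Definition 2.2** ([14]). A schedule $h$ of length $N$ and mass $S$ is *primitive* if every trajectory of (1.3) with $\varphi\in\mathcal F$ satisfies
$$\sum_{t=1}^N\Big[h_t(F_t-F_{N+1})+\big(h_t-\tfrac12h_t^2\big)\|g_t\|^2\Big]\ge\tfrac12S(S+2)\|g_{N+1}\|^2.\tag{2.1}$$

For every $w\in H$,
$$h_t\ell_t(w)+\tfrac12\|x_t-w\|^2-\tfrac12\|x_{t+1}-w\|^2=h_tF_t+\big(h_t-\tfrac12h_t^2\big)\|g_t\|^2.$$
Hence, for any choice of $w$, (2.1) is equivalent to
$$\sum_{t=1}^Nh_t\big(\ell_t(w)-F_{N+1}\big)+\tfrac12\|x_1-w\|^2\ge\tfrac12\|x_{N+1}-w\|^2+\tfrac12S(S+2)\|g_{N+1}\|^2.\tag{2.2}$$
The case $w=0$ is the form used in [14].

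**Lemma 2.3** (cf. [14]). *A primitive schedule of mass $S$ satisfies $E\le1/(2S)$ and $G\le1/S$. Every schedule $(1,\dots,1)$ is primitive.*

*Proof.* Taking $w=0$ in (2.2) gives
$$\|x_{N+1}\|^2+2S\varphi(x_{N+1})+S^2\|g_{N+1}\|^2\le\|x_1\|^2.$$
For unit steps, Lemma 2.1(i) gives $\|g_{t+1}\|^2\le F_t-F_{t+1}\le\langle g_t,g_{t+1}\rangle$. So $\|g_t\|$ is nonincreasing, and the left side of (2.1) is at least $\big(\frac12N(N+1)+\frac12N\big)\|g_{N+1}\|^2$. ∎

## 3. Main results

A *burst* is a string $B=(b_1,\dots,b_r,q)$ with $r\ge1$, all $b_j\ge6$, and $4\le q\le b_r$. Its *gain* is
$$\pi(B)=\frac{\sqrt q}{16}\prod_{j=1}^r(b_j-2).$$
We first construct a function on which the gains of prescribed bursts multiply.

**Lemma 3.1.** *Let $h=J_0B_1J_1\cdots B_kJ_kL$, where $k\ge0$, the $B_i$ are bursts, and all entries of $L$ are at least $6$. The strings $J_i$ and $L$ may be empty. If*
$$\prod_{i=1}^k\frac{\pi(B_i)}{|J_{i-1}|+|B_i|}\ge1,\tag{3.1}$$
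*then $\varepsilon(h)\ge1/\big(5000(1+|J_k|)\big)$.*

*Proof.* We prescribe a trajectory, its gradients, and finitely many affine functions, called pieces. Let $p$ be the maximum of $0$ and all pieces. We shall verify that $p(0)=0$ and that every prescribed gradient belongs to $\partial p$ at the corresponding shadow. Lemma 2.1(ii) then realizes the trajectory.

Take orthonormal vectors $e_1,e_1',e_2,e_2',\dots$ and start at $e_1$. Stage $i$ consists of the steps $J_{i-1}B_i$. Its gradients and pieces involve only the coordinates $(\xi,\zeta,\xi')$ along $e_i,e_i',e_{i+1}$. It starts with coordinates $(R,0,0)$, where $R>0$.

Write $J_{i-1}=(h_1,\dots,h_m)$, $s=|J_{i-1}|$ and $B_i=(b_1,\dots,b_r,q)$. We describe the stage in units for which $R=8(s+b_1)$. For general $R$, multiply points and gradients by the appropriate $\gamma>0$, and replace each piece $a$ by $\gamma^2a(\cdot/\gamma)$.

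*Step 1: the steps of $J_{i-1}$.* Put $\tau_{m+1}=1$ and choose $\tau_m,\dots,\tau_1$ successively so that
$$\tau_{t+1}=\tau_t+h_t(2-\theta_t),\qquad \theta_t=\min\{1,\max\{0,\tau_t\}\}.$$
This is possible by the intermediate value theorem. Since $\tau_{t+1}\ge\tau_t+h_t$, we have $\tau_t\le\theta_t$ and $\sum_{t\le m}h_t\theta_t\le1$.

Prescribe $g_t=(4-\theta_t,-\theta_t,0)$ for $t\le m+1$. Put $z^*=z_{m+1}$ and introduce the pieces
$$a_0(z)=\langle(4,0,0),z-z^*\rangle,\qquad a_1(z)=\langle(3,-1,0),z-z^*\rangle.$$
We have
$$z_t-z^*=\sum_{j=t}^mh_jg_j-(1-\theta_t)(1,1,0),\qquad 1-\tau_t=\sum_{j=t}^mh_j(2-\theta_j).$$
Therefore
$$a_1(z_t)-a_0(z_t)=2(\tau_t-\theta_t),\qquad a_0(z_t)\ge8\sum_{j=t}^mh_j\ge0.$$
Thus $a_1(z_t)\le a_0(z_t)$, with equality when $\theta_t>0$. So $g_t=(1-\theta_t)\nabla a_0+\theta_t\nabla a_1$ is a subgradient of $\max\{0,a_0,a_1\}$ at $z_t$. These shadows have $\xi\ge\xi(z^*)$, $\xi'=0$ and $0\le\zeta\le\omega$, where
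$$\omega=\zeta(z^*)=1+\sum_{t\le m}h_t\theta_t\le2.$$

*Step 2: the steps $b_1,\dots,b_r$.* The step $b_1$ leads to $z^*+(b_1-1)(-3,1,0)$. Its first coordinate $\xi^\circ$ satisfies $\xi^\circ\ge R-4s-3b_1\ge R/2$, and will not change again. Define
$$\nu_j=\begin{cases}\zeta-\omega,&j\text{ odd},\\-\zeta,&j\text{ even},\end{cases}\qquad D_1=b_1-1,\quad D_j=(b_j-1)D_{j-1}-\omega.$$
Then $D_j\ge(b_j-2)D_{j-1}$.

For $1\le j<r$, introduce the piece $D_j\nu_j$ and prescribe its gradient at the point reached after the step $b_j$. Since $\nu_j+\nu_{j+1}=-\omega$, induction shows that the point reached after $b_j$ has $\nu_j=D_j$, for every $j\le r$. For $j<r$, its shadow has $\nu_j=0$.

*Step 3: the step $q$.* Put $D=D_r$ and $R'=D\sqrt q/2$. Introduce the piece
$$a_*=(D\nu_r-R'\xi')/q,$$
and prescribe its gradient at the point reached after $b_r$. The step $q$ leads to a point with $\nu_r=0$ and $\xi'=R'$, where the next stage starts. We have
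$$\frac{R'}R\ge\frac{\pi(B_i)}{s+b_1}.\tag{3.2}$$
The shadow used in this step has $\nu_r=D(1-1/q)$ and $\xi'=R'/q\le R'/4$. At this shadow,
$$a_*=\frac{D^2}q\Big(\frac34-\frac1q\Big)\ge\frac{D^2}{2q}.\tag{3.3}$$
No other piece of this stage is larger there:

- We have $a_0<0$, and also $a_1<0$ if $r$ is odd.
- If $r$ is even, then $a_1\le D\le D^2/(2q)$, because $D\ge4(b_r-2)\ge2q$.
- If $r-j$ is odd, then $D_j\nu_j\le0$.
- If $r-j$ is even and positive, then $D\ge4(b_r-2)D_j\ge2qD_j$, so $D_j\nu_j\le D^2/(2q)$.

*Step 4: the last stage.* Let $R$ now be the starting coordinate along $e_{k+1}$, in the original units. By (3.1) and (3.2), $R\ge1$.

If $|L|\le1+|J_k|$, put $s=|J_k|+|L|$ and $\gamma=R/(4(1+s))$. Introduce the piece $\gamma(\xi-R/4)$, where $\xi$ is the coordinate along $e_{k+1}$. Prescribe its gradient at all remaining points, including the last. Their shadows have $\xi\ge3R/4$. At the last point the gradient norm is $\gamma$, and the piece has value at least $\gamma R/2$ at the shadow. Both numbers are at least $1/(16(1+|J_k|))$.

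If $|L|>1+|J_k|$, perform Steps 1–3 with $J_k$ and the burst $(L,4)$, and stop before the added step $4$. A product of numbers that are all at least $2$ is at least their sum. Hence $\pi((L,4))\ge|L|/12$, and (3.2) gives $R'\ge1/24$. At the last point the gradient norm is at least $R'/4$, and by (3.3) the piece $a_*$ has value at least $R'^2/8$ at the shadow. Both numbers exceed $1/5000$.

*Step 5: compatibility.* At the shadows of Step 1, the pieces $D_j\nu_j$ and $a_*$ of the same stage are nonpositive. Moreover, all pieces of a stage built by Steps 1–3 are nonpositive on the set
$$\{\xi\le\xi^\circ,\quad 0\le\zeta\le\omega,\quad \xi'\ge0\}.$$
This set contains the origin and the shadows of Step 2. It contains all shadows of earlier stages, since they have $\xi\le R/4$ and $\zeta=\xi'=0$. It contains all shadows of later stages, since they have $\xi=\xi^\circ$, $\zeta\in\{0,\omega\}$ and $\xi'>0$. The piece $\gamma(\xi-R/4)$ of Step 4 is likewise nonpositive at the origin and at all shadows of earlier stages.

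At each shadow, the pieces that supply the prescribed gradient are therefore nonnegative and maximal among all pieces. Also $p(0)=0$. Lemma 2.1(ii) and Step 4 finish the proof. ∎

The next lemma chooses the bursts to which Lemma 3.1 is applied.

**Lemma 3.2.** *Suppose that a schedule $h$ of length $N$ has a decomposition $J_0B_1J_1\cdots B_mJ_mL$ as in Lemma 3.1, with all entries of the $J_i$ at most $K$. Suppose that $\pi(B_i)\ge|B_i|\,\Gamma(|B_i|)$ for all $i$, where $\Gamma$ is positive and nondecreasing. Then $X=\max\{1,1/(5000\,\varepsilon(h))\}$ satisfies*
$$X\le(K+2)N\exp\int_1^X\frac{du}{u\Gamma(u)}.\tag{3.4}$$

*Proof.* For $u\ge1$ put
$$M(u)=1+KN+\sum_i\min\{|B_i|,u\},\qquad k(u)=\#\{i:|B_i|>u\}.$$
The function $M$ is continuous and piecewise linear, with right derivative $k(u)$. Also $1\le M(1)\le(K+2)N$. We may assume that $M(1)<X$.

Fix $u$ with $M(u)<X$. Keep the $k=k(u)$ bursts of mass greater than $u$, and absorb the others into the intervening strings. If $s_0,\dots,s_k$ are the masses of the new intervening strings, then
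$$1+s_k+\sum_{i=1}^k(s_{i-1}+u)\le M(u).$$
The $i$th factor in (3.1) is at least $u\Gamma(u)/(s_{i-1}+u)$. If $k=0$, then (3.1) holds trivially. If $ku\Gamma(u)\ge M(u)$, it holds by the arithmetic–geometric mean inequality. In either case Lemma 3.1 gives $X\le M(u)$, a contradiction. Thus
$$1\le k(u)\le\frac{M(u)}{u\Gamma(u)}\qquad\text{whenever }M(u)<X.$$
By the first inequality, $M$ reaches $X$ at some $u\le X$. Integrating the second inequality up to the first such point gives (3.4). ∎

We now consider (1.1) with $C=H$, $T=I$, $f\equiv u$ and $A=\nabla\varphi$:
$$y_n=x_n-\lambda_nAx_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)(y_n-\lambda_nAy_n).\tag{3.5}$$
Let $E_N$ and $G_N$ be the suprema of $\varphi(x_{N+1})$ and $\|Ax_{N+1}\|$ over $\varphi\in\mathcal F$, $\|x_1\|\le1$ and $\|u\|\le1$.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ such that the following hold for all $\lambda_n>0$ and $\alpha_n\in[0,1)$.*

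(i) *If $\alpha_1=\dots=\alpha_N=0$, then $\min\{E_N,G_N\}\ge c_0/N$.*

(ii) *In general, $\limsup_{N\to\infty}N\min\{E_N,G_N\}\ge c_0$.*

(iii) *If $\lambda_n=1$ and $\alpha_n=2/(n+2)$, then $E_N\le G_N\le10/(N+3)$.*

*Proof.* (i) The schedule is $(\lambda_1,\lambda_1,\dots,\lambda_N,\lambda_N)$. Each pair $B=(\lambda,\lambda)$ with $\lambda\ge6$ is a burst, and
$$\pi(B)=\sqrt\lambda\,(\lambda-2)/16\ge|B|^{3/2}/68.$$
Apply Lemma 3.2 with $K=6$ and $\Gamma(v)=\sqrt v/68$. The integral in (3.4) is bounded.

(ii) Put
$$W_n=\prod_{j<n}(1-\alpha_j)^{-1},\quad m_n=W_n\lambda_n,\quad M_n=2\sum_{j\le n}m_j,\quad \sigma_n=\frac{M_n}{W_{n+1}},\quad Q=4\cdot10^5.$$
Then $W_n$ is nondecreasing, $\sigma_0=0$ and $\sigma_n=(1-\alpha_n)(\sigma_{n-1}+2\lambda_n)$.

For a given $N$, take $H=\mathbb R$, $x_1=u=1$, and the Huber-type function (cf. [3]) with
$$\varphi'(x)=\min\{\gamma,\max\{x,0\}\},\qquad \gamma=1/(2\sigma_N+2).$$
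Induction gives $x_{n+1}\ge1-\gamma\sigma_n$, so $x_{N+1}\ge\frac12+\gamma$. Hence $\min\{E_N,G_N\}\ge1/(4\sigma_N+4)$. This proves (ii) if $\sigma_N\le QN$ infinitely often.

Assume from now on that $\sigma_n>Qn$ for all $n\ge N_0\ge1$. We shall show that $\min\{E_N,G_N\}$ is unbounded.

*Step 1: a weighted form of the chain in [9, Theorem 4.1].* Let $0=n_0<n_1<\dots<n_k$, with $\lambda_{n_j}\ge2$ for $j\ge1$. Put $\mu_0=0$ and
$$\mu_j=m_{n_j},\quad \omega_j=W_{n_j},\quad s_j=2\sum_{n_{j-1}<n<n_j}m_n,\quad D_j=\mu_{j-1}+s_j+\mu_j,\quad \overline W=W_{n_k+1}.$$
We claim that there is an instance with $u=0$ and $\|x_1\|=1$ for which $x=x_{n_k+1}$ satisfies $Ax=x$, $\varphi(x)=\frac12\|x\|^2$ and
$$\|x\|^2\ge\frac1{\overline W(\mu_k+\overline W)}\prod_{j=1}^k\frac{\mu_j^2\lambda_{n_j}}{8(s_j+\omega_j)D_j}.\tag{3.6}$$

With $u=0$, the scheme reads
$$W_ny_n=W_nx_n-m_nAx_n,\qquad W_{n+1}x_{n+1}=W_ny_n-m_nAy_n.$$
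Divide these half-steps into consecutive blocks. Block $2j-1$ ends with the first half-step of iteration $n_j$, and block $2j$ is the second half-step of that iteration. Put
$$L_{2j-1}=s_j+\mu_j,\quad U_{2j-1}=s_j+\omega_j,\quad L_{2j}=\mu_j,\quad U_{2j}=\omega_j,\quad L_{2k+1}=\overline W.$$
Take orthonormal vectors $e_i$ and put $Z_1=1$. For $i\le2k$ define $Z_{i+1}>0$ and $v_i$ by
$$Z_{i+1}^2=Z_i^2\,\frac{(L_i-U_i)L_{i+1}}{U_i(L_i+L_{i+1})},\qquad v_i=\frac{Z_ie_i-Z_{i+1}e_{i+1}}{L_i}.$$
Let $v_{2k+1}=Z_{2k+1}e_{2k+1}/L_{2k+1}$. Take $\varphi$ from Lemma 2.1(iii) with $K=\operatorname{conv}\{0,v_1,\dots,v_{2k+1}\}$, and let $x_1=e_1$.

We show by induction that $A=v_i$ throughout block $i$. Let $y$ be a point at which $A$ is evaluated in that block, during iteration $n$. By the induction hypothesis and the monotonicity of $W_n$,
$$w:=W_n(y-v_i)=Z_ie_i-\tau v_i\qquad\text{for some }0<\tau\le U_i.$$
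The definition of $Z_{i+1}$ gives
$$\langle w,v_i\rangle=\frac{Z_i^2(L_i-\tau)-\tau Z_{i+1}^2}{L_i^2}\ge\frac{\tau Z_{i+1}^2}{L_iL_{i+1}}=\langle w,v_{i+1}\rangle\ge0.$$
All other $\langle w,v_l\rangle$ are nonpositive. Hence $P_Ky=v_i$, as required.

It follows that $x=v_{2k+1}\in K$, so $Ax=x$ and $\varphi(x)=\frac12\|x\|^2$. Since $\mu_j-\omega_j\ge\mu_j/2$ and $s_j+2\mu_j\le2L_{2j-1}$,
$$\frac{Z_{2j+1}^2}{Z_{2j-1}^2}\ge\frac{\mu_j^2\lambda_{n_j}}{8(s_j+\omega_j)}\cdot\frac{L_{2j+1}}{L_{2j-1}(\mu_j+L_{2j+1})}.$$
Multiply these inequalities, and use $L_1=D_1$ and $\mu_j+L_{2j+1}=D_{j+1}$ for $j<k$. This gives (3.6).

*Step 2: choice of the indices.* Let $N_i$ be the least $N$ with $M_N\ge2M_{N_{i-1}}$. It exists because $M_n\ge\sigma_n\to\infty$. Fix $i\ge1$ and write $N=N_i$, $M=M_N$ and $M'=M_{N_{i-1}}$. Since $M_{N-1}<2M'$ and $\sigma_{N-1}>QN/2$,
$$NW_N\le4M'/Q.$$

The numbers $m_n$ with $N_{i-1}<n\le N$ have sum at least $M/4$. Since $\sum_{l\le N}l^{-2/3}\le3N^{1/3}$, there is an $l\ge1$ such that the $l$ largest of them are all at least $M/(12\,l^{2/3}N^{1/3})$. Select the corresponding $l$ indices. They satisfy
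$$\lambda_n\ge\frac M{12NW_N}\ge2,\qquad m_n^2\lambda_n\ge\frac{m_n^3}{W_N}\ge\frac{QM^3}{6912\,l^2M'}.$$

Make this selection for every $i$, and list the selected indices as $n_1<n_2<\cdots$. Summing over those in $(N_{i-1},N_i]$, we have
$$\sum(s_j+\omega_j)\le M_{N-1}+NW_N\le3M',\qquad\sum D_j\le M.$$
By the arithmetic–geometric mean inequality, their contribution to the product in (3.6) is at least
$$\Big(\frac Q{165888}\cdot\frac{M^2}{M'^2}\Big)^l\ge2\,\frac{M^2}{M'^2}.$$

Let $n_k$ be the last selected index not exceeding $N_i$. Then $\mu_k\le M_{N_i}$ and $\overline W\le W_{N_i+1}\le M_{N_i}$. So (3.6) gives $\|x\|^2\ge2^{i-1}/M_{N_0}^2$, which tends to infinity with $i$. This proves (ii).

(iii) We use the argument of Sabach and Shtern [11]. The mapping $S=(I-A)^2$ is nonexpansive and fixes $0$. Hence $\|x_n\|\le1$ and
$$\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+2(\alpha_{n-1}-\alpha_n).$$
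Induction gives $\|x_{n+1}-x_n\|\le6/(n+2)$. Therefore
$$\|Ax_n+Ay_n\|=\|x_n-Sx_n\|\le10/(n+2).$$
Inverse strong monotonicity gives $\langle Ax_n,Ay_n\rangle\ge0$, so $\|Ax_n\|\le10/(n+2)$. Finally, $\varphi(x_n)\le\langle Ax_n,x_n\rangle\le\|Ax_n\|$. ∎

The parameters in (iii) satisfy the conditions of [8]. Thus removing (1.2) cannot improve the order of convergence of (3.5). For gradient norms, barriers that hold at infinitely many $N$ are known for much wider classes of methods [12]. The main content of (ii) is the bound on function values, which fails for gradient descent without repeated steps [15].

A repeated step is one way of preventing a long step from being followed at once by a short one. We now quantify this obstruction. Let
$$\psi:[0,\infty)\to[0,\infty)\ \text{ be nondecreasing and unbounded, with }\psi(u)\le u/2.\tag{3.7}$$
A finite or infinite schedule is *$\psi$-admissible* if $h_{t+1}\ge\psi(h_t)$ for all consecutive entries. With $\psi^j$ denoting the $j$th iterate, put
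$$\Lambda(u)=\prod_{j\ge1}\max\{1,\psi^j(u)\},\qquad I_\psi(x)=\int_1^x\frac{du}{u\Lambda(u)}.$$
The function $\Lambda$ is finite, nondecreasing and unbounded. The following lemma supplies our fast admissible schedules.

**Lemma 3.4.** *Let $U$ and $V$ be primitive schedules of masses $a\ge b$. Let $r\ge1$ and $q_1,\dots,q_r\ge1$, with*
$$P:=\prod_{j=1}^r(1+q_j)\le b/10.$$
*Then $U(q_1,\dots,q_r)V$ is primitive.*

*Proof.* Number the iterates so that the step $q_j$ starts at $x_j$. Thus $V$ starts at $x_{r+1}$. Write $\hat x,\hat g,\hat z,\hat F$ for the data at the final point, and put $g=g_1$. The inequalities $\ell_t(z_s)\le F_s$, (2.1) and (2.2) are unchanged by translations and additive constants. We may therefore assume that $z_1=0$ and $F_1=0$. Put
$$Q_j=\sum_{i<j}q_i,\quad P_j=\prod_{i<j}(1+q_i),\quad d_j=g_j-g,\quad e_j=\sum_{i<j}q_id_i,$$
and $Q=Q_{r+1}$, $p=b+Q$. Then
$$x_j=(1-Q_j)g-e_j,\qquad z_j=-Q_jg-e_j-d_j.$$
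We shall use the elementary bounds
$$1\le Q\le P,\qquad \sum_{j\le r}q_jP_j\le P,\qquad (Q-Q_j)P_j\le P.$$

Write $\hat z=-pv$ and $\hat F=-p\mu$. From $\ell_1(\hat z)\le\hat F$ we get $\sigma:=\langle g,v\rangle-\mu\ge0$. Define $\eta\ge0$, $\delta$ and $\beta$ by
$$\eta^2=2\sigma+\|g-v\|^2,\qquad\delta=\|g\|^2-\|\hat g\|^2,\qquad\beta=\|v\|^2-\|\hat g\|^2.$$
Then
$$2\mu=\|g\|^2+\|v\|^2-\eta^2.\tag{3.8}$$
Every $\ell_t$ is affine, with $\ell_t(0)\le0$ and $\ell_t(\hat z)\le\hat F$. Hence
$$\ell_t(-sv)\le-s\mu\qquad(0\le s\le p).\tag{3.9}$$
Combining this with $F_j\ge\ell_1(z_j)=\langle g,z_j\rangle$, we obtain
$$\langle d_j,\;Q_jg-sv+e_j+d_j\rangle\le s\sigma\qquad(0\le s\le p).\tag{3.10}$$

*Step 1: the inserted gradients.* Let $w_j=Q_j(g-v)+e_j$ and $u_j=\|e_j\|+Q_j\eta$, so that $\|w_j\|\le u_j$. Take $s=Q_j$ in (3.10). Since $Q_j=0$ or $Q_j\ge1$, this gives
$$\|d_j\|^2\le\|w_j\|^2+2Q_j\sigma\le u_j^2.$$
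Therefore $u_{j+1}+\eta\le(1+q_j)(u_j+\eta)$. As $u_1=0$,
$$u_j\le P_j\eta\qquad(1\le j\le r+1).\tag{3.11}$$

Next take $s=0$ and $s=p$ in (3.10). Using $\langle d,w+d\rangle\ge-\frac14\|w\|^2$, $d_1=0$ and $p-Q_j\ge b$, we find
$$\langle d_j,g\rangle\le\tfrac14P_j^2\eta^2,\qquad-\langle d_j,v\rangle\le\frac{2p+P_j^2}{4b}\,\eta^2.\tag{3.12}$$

Substitute $F_j\ge\langle g,z_j\rangle$ and $g_j=g+d_j$, and collect terms. This yields
$$
\begin{aligned}
\sum_{j=1}^r\Big[q_jF_j+\big(q_j-\tfrac12q_j^2\big)\|g_j\|^2\Big]
&\ge\big(Q-\tfrac12Q^2\big)\|g\|^2-\sum_{j=1}^rq_j(Q-Q_j-1)\langle d_j,g\rangle-\tfrac12\sum_{j=1}^rq_j^2\|d_j\|^2\\
&\ge\big(Q-\tfrac12Q^2\big)\|g\|^2-P^2\eta^2.
\end{aligned}\tag{3.13}
$$
The last line uses $Q-Q_j-1\ge0$, (3.11) and (3.12).

*Step 2: two uses of the primitivity of $V$.* Put $m=(Q-1)(g-v)+e_{r+1}$. By (3.11), $\|m\|\le P\eta\le b\eta/10$.

Apply (2.2) to $V$ with $w=-(Q-1)v$, and use (3.9). We get
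$$b(b+1)\mu+\tfrac12\|m\|^2\ge\tfrac12\|\hat g-(b+1)v\|^2+\tfrac12b(b+2)\|\hat g\|^2\ge\tfrac12b(b+1)\big(\|\hat g\|^2+\|v\|^2\big).$$
By (3.8), this implies
$$\delta\ge0.99\,\eta^2.\tag{3.14}$$

The choice $w=-pv$ gives $\|(b+1)v-m\|^2\ge(b+1)^2\|\hat g\|^2$. Hence
$$-\beta\le\frac{2(Q-1)\langle v,v-g\rangle-2\langle v,e_{r+1}\rangle}{b+1}+0.01\,\eta^2.$$
By (3.14),
$$2\langle v,v-g\rangle=\beta-\delta+\|v-g\|^2\le\beta+0.01\,\eta^2.$$
By (3.12),
$$-2\langle v,e_{r+1}\rangle\le\big(Qp+\tfrac12P^2\big)\eta^2/b\le0.115\,b\,\eta^2.$$
Thus $-\beta\big(1+\frac{Q-1}{b+1}\big)\le0.13\,\eta^2$, and so $\beta\ge-0.13\,\eta^2$. Now (3.8) and (3.14) give
$$\mu\ge\|\hat g\|^2-0.1\,\eta^2.\tag{3.15}$$

*Step 3: conclusion.* Let $S=a+Q+b$, and let $\Delta$ be the left side of (2.1) minus its right side, for the whole schedule. By (2.1) for $U$ and $V$, and by (3.13),
$$\Delta\ge\tfrac12\big[a(a+2)+2Q-Q^2\big]\|g\|^2+(a+Q)p\mu-P^2\eta^2+\tfrac12\big[b(b+2)-S(S+2)\big]\|\hat g\|^2.$$
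Insert $\|g\|^2=\|\hat g\|^2+\delta$ and (3.15). The terms in $\|\hat g\|^2$ cancel. Since $Q\le P\le b/10\le a/10$,
$$\Delta\ge\tfrac12(a^2-Q^2)\delta-\big[0.1(a+Q)p+P^2\big]\eta^2\ge(0.49-0.121-0.01)\,a^2\eta^2\ge0.\qquad∎$$

**Theorem 3.5.** *Let $\psi$ satisfy (3.7). There are $c_1,C_1>0$, depending only on $\psi$, such that the following hold.*

(i) *Every $\psi$-admissible schedule $h$ of length $N$ satisfies*
$$\min\{E(h),G(h)\}\ge\frac{c_1}N\,e^{-C_1I_\psi(N)}.$$

(ii) *For every $N$, some $\psi$-admissible schedule $h$ of length $N$ satisfies*
$$\max\{E(h),G(h)\}\le\frac{C_1}N\,e^{-c_1I_\psi(N)}.$$

(iii) *An infinite $\psi$-admissible schedule with $E(h_1,\dots,h_N)=o(1/N)$ exists if and only if $I_\psi(\infty)=\infty$.*

*Proof.* All constants below depend only on $\psi$.

(i) Choose $K\ge6$ with $\psi(K)\ge4$, and consider the maximal runs of entries that are at least $K$. If a run ends the schedule, call it $L$. Every other run $(b_1,\dots,b_r)$ is followed by an entry $q\in[4,K)$, and together they form a burst $B$. These bursts are disjoint, and each run has mass at least $|B|/2$.

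Let $b$ be the largest entry of such a run. The entry $j$ places after it is at least $\psi^j(b)$. The numbers $\psi^j(b)$ decrease by a factor of at least $2$, so the sum of $2/\psi^j(b)$ over those that are at least $K$ is at most $2/3$. Hence
$$\prod_{j=1}^r(b_j-2)\ge\prod_{j\ge0:\ \psi^j(b)\ge K}\big(\psi^j(b)-2\big)\ge\frac{b\Lambda(b)}{3K\Lambda(K)}.$$
We use this estimate if $b$ is at least one third of the mass of the run, in which case $b\ge|B|/6$.

Otherwise the run can be cut into two parts, each of mass at least $|B|/6$. On each part the product of the $b_j-2$ is at least their sum, and so at least $|B|/9$. Then $\prod(b_j-2)\ge|B|^2/81$.

In both cases Lemma 3.2 applies with $\Gamma(u)=c_2\min\{\Lambda(u/6),u\}$. It gives
$$X\le C_2N\,e^{C_2I_\psi(X)}.$$
If $X\le N$, then (i) follows at once. Otherwise choose $u_*\ge1$ with $\Lambda(u_*)\ge2C_2$. Then
$$C_2I_\psi(X)\le C_2I_\psi(N)+C_2I_\psi(u_*)+\tfrac12\ln(X/N).$$
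Consequently $X\le C_3Ne^{2C_2I_\psi(N)}$, which proves (i).

(ii) For $u\ge1$, let $\mathbf q(u)=(u,\psi(u),\psi^2(u),\dots)$ consist of those iterates that are at least $1$. Its mass lies in $[u,2u]$ and its length is at most $1+\log_2u$. Its entries $q_j$ satisfy $\sum1/q_j\le2$, so
$$\prod_j(1+q_j)\le e^2u\Lambda(u)\le8u\Lambda(u).$$

Let $U_0$ consist of $80$ unit steps. Given $U_k$, of mass $S_k$ and length $N_k$, let $u_k\ge1$ be the largest power of $2$ with $u_k\Lambda(u_k)\le S_k/80$, and put
$$U_{k+1}=U_k\,\mathbf q(u_k)\,U_k.$$
By Lemmas 2.3 and 3.4, every $U_k$ is primitive. Each $U_k$ begins and ends with $1$, has all entries at least $1$, and is $\psi$-admissible.

We have $2S_k+u_k\le S_{k+1}\le3S_k$. Thus $u_k\le3^k$ and $N_{k+1}\le2N_k+2k+1$, so $N_k=O(2^k)$. With $T_k=\sum_{j<k}u_j/S_j$, we also have
$$S_k\ge2^k\prod_{j<k}\Big(1+\frac{u_j}{2S_j}\Big)\ge2^ke^{T_k/3}.$$

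Let $N_k\le N<N_{k+1}$. We compare $I_\psi(N)$ with $T_k$. For $1\le j\le k$, the set of $u\ge1$ with
$$S_{j-1}<80\,u\Lambda(u)\le S_j$$
lies in $[1,2u_j]$, and the integrand is at most $240/S_j$ on it. The remaining $u\in(1,N]$ satisfy $80u\Lambda(u)>S_k$. They contribute at most $80N/S_k\le240$, since $N\le S_{k+1}\le3S_k$. As $u_k/S_k\le1/80$, we conclude that $I_\psi(N)\le480\,T_k+246$. Therefore
$$S_k\ge c_3N\,e^{I_\psi(N)/1440}.\tag{3.16}$$

Place $N-N_k$ unit steps before $U_k$. They preserve admissibility and do not increase the norm of the iterate. Lemma 2.3 and (3.16) now give (ii). For $N<80$, use unit steps.

(iii) Necessity follows from (i). Suppose that $I_\psi(\infty)=\infty$. We repeat each block many times, as in [15].

Put $V_k=\mathbf q(u_k)U_k$, and let $R_k$ be the product of $1+h$ over its entries $h$. The number $R_k$ bounds both the mass and the length of $V_k$. By (3.16), the mean entry of $V_k$ tends to infinity.

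Start with $U_0$, and append finitely many copies of $V_0$, then of $V_1$, and so on. Use enough copies that, for $k\ge1$, at least $R_k^2$ entries precede the first $V_k$. The resulting schedule is $\psi$-admissible. By Lemma 3.4, every initial segment ending with a complete block is primitive.

Suppose that step $N$ lies in a copy of $V_k$, $k\ge1$, preceded by $n$ entries of total mass $S$. Then $R_k^2\le n\le S$ and $N\le2n$. Moreover, $S/n\to\infty$ as $N\to\infty$.

Let $x$ be the iterate at the start of this copy, and put $g=\nabla\varphi(x)$ and $\rho_t=\|x_t-x\|+\|g\|$. The Lipschitz condition gives $\rho_{t+1}\le(1+h_t)\rho_t$. Hence $\rho_{N+1}\le R_k\|g\|\le R_k/S$ by Lemma 2.3, and
$$\varphi(x_{N+1})\le\varphi(x)+\tfrac12\rho_{N+1}^2\le\frac1{2S}+\frac{R_k^2}{2S^2}\le\frac1S=o(1/N).\qquad∎$$

## 4. Applications

Theorem 3.5 locates the boundary of acceleration exactly on the logarithmic scale. Write $\log^*N$ for the number of applications of $\ln$ needed to bring $N$ to at most $1$.

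**Theorem 4.1.** *Let $\kappa>0$, and consider positive step sizes with $h_{t+1}\ge\kappa\ln h_t$.*

(i) *If $\kappa>1$, the infima of $E(h)$ and $G(h)$ over such schedules of length $N$ have exact order $1/N$.*

(ii) *If $\kappa\le1$, there is an infinite schedule of this kind with $E(h_1,\dots,h_N)=o(1/N)$.*

(iii) *If $\kappa=1$, both infima are $N^{-1}e^{-\Theta(\log^*N)}$ as $N\to\infty$.*

*Proof.* First let $\kappa\le e/2$. Then $\psi(u)=\kappa\ln\max\{1,u\}$ satisfies (3.7), and the stated constraint is $\psi$-admissibility.

Put $a_0=0$ and $a_{k+1}=e^{a_k/\kappa}$. Then $a_1=1$ and $a_{k+1}\ge2a_k$. We have $\Lambda(u)=\max\{1,\psi(u)\}\,\Lambda(\psi(u))$, and $\Lambda=1$ on $[0,1]$. For $k\ge1$, the substitution $v=\kappa\ln u$ and induction give
$$\int_{a_k}^{a_{k+1}}\frac{du}{u\Lambda(u)}=\frac1\kappa\int_{a_{k-1}}^{a_k}\frac{dv}{\max\{1,v\}\Lambda(v)}=\kappa^{-k}.$$
So $I_\psi(\infty)<\infty$ exactly when $\kappa>1$. For $\kappa=1$ we get $I_\psi(N)=\log^*N+O(1)$. Now apply Theorem 3.5.

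For $\kappa>e/2$, the constraint implies the one for $e/2$, which gives the lower bound. Unit steps give the upper bound. ∎

The second condition in (1.2) prevents acceleration of gradient descent by itself, even when the steps are unbounded and are not repeated.

**Theorem 4.2.** *Let $\theta\in(0,1]$ and $D\ge0$. There is $c>0$ such that every schedule of length $N$ with $h_{t+1}\ge\theta h_t-D$ satisfies $\min\{E(h),G(h)\}\ge c/N$. In particular, every infinite positive sequence with $h_t-h_{t+1}\to0$ satisfies*
$$\inf_N\,N\,\varepsilon(h_1,\dots,h_N)>0.$$

*Proof.* Take $\psi(u)=\min\{u/2,\max\{0,\theta u-D\}\}$. Since $\Lambda\ge\max\{1,\psi\}$, we have $I_\psi(\infty)<\infty$. Apply Theorem 3.5(i). For the last assertion, take $\theta=1$ and $D=\sup_t|h_t-h_{t+1}|$. ∎

Finally, any improvement of the exponent requires arbitrarily long steps that are immediately followed by bounded ones.

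**Theorem 4.3.** *Let $(h_t)$ be an infinite positive sequence. Suppose that, for some $\delta>0$, we have $E(h_1,\dots,h_N)\le N^{-1-\delta}$ for infinitely many $N$. Then there are indices $t_i$ with $h_{t_i}\to\infty$ and $\sup_ih_{t_i+1}<\infty$.*

*Proof.* Suppose that no such indices exist. With the convention $\inf\emptyset=\infty$, the function
$$\psi(u)=\min\big\{u/2,\ \inf\{h_{t+1}:h_t\ge u\}\big\}$$
then satisfies (3.7), and $(h_t)$ is $\psi$-admissible. Since $\Lambda(u)\to\infty$, we have $I_\psi(N)=o(\ln N)$. Theorem 3.5(i) gives $E(h_1,\dots,h_N)\ge N^{-1-o(1)}$, a contradiction. ∎

## References

[1] Altschuler, J. M., and Parrilo, P. A. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.* (2025).

[2] Bauschke, H. H., and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

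[3] Drori, Y., and Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program. 145* (2014), 451–482.

[4] Grimmer, B., Shu, K., and Wang, A. L. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

[5] Jeong, Y., and Hong, Y. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[6] Jung, M., Cho, H., and Yun, C. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

[7] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody 12* (1976), 747–756.

[8] Kumar, S., Osward, R., and Sangago, M. G. Extragradient method for approximating a common solution for a fixed point and variational inequality problems in Hilbert space.

[9] Ma, J., and Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

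[10] Park, J., and Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *International Conference on Machine Learning* (2022).

[11] Sabach, S., and Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim. 27* (2017), 640–660.

[12] Vernimmen, P., and Glineur, F. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710.

[13] Ye, Y., and Liu, K. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.

[14] Zhang, Z., and Jiang, R. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.

[15] Zhang, Z., Lee, J. D., Du, S. S., and Chen, Y. Anytime acceleration of gradient descent. *Conference on Learning Theory* (2025).
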